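# The Price of Safety-Prioritized Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety-prioritized experience replay trains a reachability critic on transitions with large temporal-difference (TD) errors and corrects the resulting bias only partly. A safety mask uses only the critic's ranking of actions, so a biased critic could still give a safe mask. We determine how unsafe the mask can be. Let $\eta=\alpha(1-\theta)$ be the uncorrected part of the priority exponent, $\epsilon$ the constant added to each priority, and $H\ge2$ the horizon. We prove that tabular replay on a fixed buffer converges, and that the worst-case excess crash probability of its mask is $\Theta(\min\{1,\eta\sqrt H,\eta/\epsilon\})$. We also obtain exact constants in three regimes. Over all horizons, the odds of a crash can grow by the factor $e^{2\eta/\epsilon}$ and no more. When $H\to\infty$ and $\eta\sqrt H\to m$, the worst excess tends to $2\Phi(\ell m)-1$, where $\ell=0.6627\ldots$ is the Laplace limit. For rare crashes, the worst ratio to the minimal crash probability is $4^{\eta(H-1)}$. Finally, no nonconstant effective weighting by absolute TD error preserves all optimal masks, and exactly one family of signed weightings does.

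## 1. Introduction

Crashes are rare in the data of a competent agent, which makes their probability hard to learn. The MAXSAFE framework of Fan et al. (2025) needs this probability, since it maximizes reward only among the safest policies. It learns a state-action reachability estimation function (SA-REF) and masks the actions that do not minimize it. Fan et al. give a convergence guarantee for unprioritized updates. Their algorithm SPOM_PER then adds prioritized replay, with priority exponent $\alpha=0.6$ and importance-sampling exponent $\theta=0.4$.

Partial correction is known to bias value estimates (Schaul et al., 2016; Fujimoto et al., 2020). For a safety mask there are two reasons to hope that this is harmless. Replaying crashes more often seems to make the critic more cautious. Moreover, a state-dependent mask is unchanged by any increasing transformation of the critic, and at horizon one the bias is exactly such a transformation. We ask: *how much more often than necessary can an agent crash while obeying a mask learned by prioritized replay?*

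In this work, we answer the question for tabular MDPs. We first identify the limit of the replay algorithm, allowing stale priorities and no discounting (Theorem 4.3). We then determine the worst-case excess crash probability up to an absolute constant, simultaneously in all parameters (Theorem 5.3). We give exact constants for unbounded horizons (Theorem 5.1), for nearly complete correction (Theorem 5.4), and for rare crashes (Theorem 5.5). Finally, we classify the priority rules that never corrupt a mask (Theorem 6.1).

The constant $\epsilon$ is usually treated as a numerical safeguard, but it turns out to control the entire horizon-free guarantee. Even its position matters. The rule $(|\delta|+\epsilon)^\alpha$ has such a guarantee, while $|\delta|^\alpha+\epsilon$ with $0<\alpha<1$ has none for any $\epsilon$.

## 2. Related Work

**Bias of Prioritized Replay.** Schaul et al. (2016) introduce prioritized replay, point out its bias, and anneal $\theta$ to one. With current priorities and $\epsilon=0$, Fujimoto et al. (2020) show that it turns the squared loss into a loss of power $2+\eta$. Pan et al. (2022) give a related equivalence and study stale priorities. Miró López-Feliu & van Hoof (2026) quantify the distortion of outcomes within a state-action pair, for fixed priorities and targets, and remove it by resampling. These analyses are the closest to ours, and they describe a single backup. To our knowledge, matching bounds on the compounded error of the resulting policy, in either $H$ or $\epsilon$, are new.

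**Risk-sensitive RL.** Applying a nonlinear function to TD errors goes back to Mihatsch & Neuneier (2002). Shen et al. (2014) connect it to shortfall risk (Föllmer & Schied, 2002), prove convergence under discounting, and interpret two-outcome backups as distorted probabilities. Our limiting operator is an undiscounted instance of theirs. Comparing implicitly defined means through pointwise inequalities is classical (Daróczy & Páles, 1982). So is the special role of exponential means (Nagumo, 1930; Kupper & Schachermayer, 2009). Theorem 6.1 reduces mask preservation to a functional equation of that classical type.

**Nonlinear Harmonic Measure.** For $\epsilon=0$ and a single action, our critic is a $(2+\eta)$-harmonic measure on a weighted directed graph. On regular trees, such measures are known to differ greatly from ordinary probability (Alvarez et al., 2001; Kaufman et al., 2003). We allow arbitrary transition probabilities and seek the extremal error at a given depth.

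**Composition of Statistical Experiments.** Our Gaussian limit has the form of the composition limit in Gaussian differential privacy (Dong et al., 2022), and its proof uses Lindeberg's method. Lemma 4.4 is what connects replay to hypothesis testing.

## 3. Preliminaries

We consider finite MDPs with states $\mathcal S$, actions $\mathcal A$, kernel $P$, and absorbing unsafe states $\mathcal S_u$. A *crash* is a visit to $\mathcal S_u$. Let $\zeta^\pi(s)$ be the crash probability of a policy $\pi$, which may be randomized and history-dependent, and let $\zeta(s)=\min_\pi\zeta^\pi(s)$. An MDP has *horizon $H$* if every trajectory reaches an absorbing state within $H$ transitions.

Write $v_\psi(s)=\min_a\psi(s,a)$. The optimal SA-REF $\psi^*$ is the limit from zero of the iteration
$$\psi(s,a)\leftarrow\max\{\mathbb I[s\in\mathcal S_u],\ \mathbb E_{s'\sim P(\cdot|s,a)}v_\psi(s')\}.$$
We have $\zeta=v_{\psi^*}$, and the optimal mask is $\mathcal C_\zeta(s)=\arg\min_a\psi^*(s,a)$ (Fan et al., 2025, Section 4.1).

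To separate replay bias from sampling error, we fix a buffer of $N$ transitions $(s_i,a_i,s_i')$. It contains every state-action pair and has conditional frequencies $P$. The TD errors are
$$\delta_i(\psi)=\max\{\mathbb I[s_i\in\mathcal S_u],v_\psi(s_i')\}-\psi(s_i,a_i).$$
Each transition has a stored error $d_{t,i}\in[-1,1]$, initialized arbitrarily. Given a priority rule $p$, the algorithm draws $i$ with probability $P_t(i)\propto p(d_{t,i})$ and sets
$$\psi_{t+1}(s_i,a_i)=\psi_t(s_i,a_i)+\beta_t\,(NP_t(i))^{-\theta}\,\delta_i(\psi_t),\qquad d_{t+1,i}=\delta_i(\psi_t).\tag{1}$$
All other entries are unchanged. We define the *effective weight* $w$ and the weighted error $g$ by
$$w(\delta)=p(\delta)^{1-\theta},\qquad g(\delta)=\delta\,w(\delta).$$
Throughout, $g$ is continuous and strictly increasing on $[-1,1]$, with $g(0)=0$.

The *standard rule* is $p(\delta)=(|\delta|+\epsilon)^\alpha$. With it, (1) is the update in Equations (18)–(21) of Fan et al. (2025), and
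$$g(\delta)=\delta(|\delta|+\epsilon)^\eta,\qquad \eta=\alpha(1-\theta).\tag{2}$$
We take $\eta\in(0,1]$ and include $\epsilon=0$ as a limiting case. The reported parameters give $\eta=0.36$.

## 4. What Prioritized Replay Learns

### 4.1. The Prioritized SA-REF

**Definition 4.1.** For a finitely supported random variable $Y\in[0,1]$, let $M(Y)$ be the unique $x\in[0,1]$ with $\mathbb E\,g(Y-x)=0$. Define
$$(T\psi)(s,a)=\max\{\mathbb I[s\in\mathcal S_u],\ M(v_\psi(s'))\},\qquad s'\sim P(\cdot|s,a).$$
The *prioritized SA-REF* is $\hat\psi=\lim_nT^n0$. Put $\hat\zeta=v_{\hat\psi}$ and $\hat{\mathcal C}(s)=\arg\min_a\hat\psi(s,a)$. A policy is *masked* if it always acts in $\hat{\mathcal C}$.

The limit exists and is a fixed point because $T$ is monotone and continuous. Let
$$K=\{\psi\in[0,1]^{\mathcal S\times\mathcal A}:\ \psi=0\text{ wherever }\psi^*=0\}.$$

**Lemma 4.2.** *The prioritized SA-REF has the following properties.*

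(1) (Zeros). *$\hat\psi$ and $\psi^*$ have the same zeros, which depend only on the support of $P$.*

(2) (Uniqueness). *$\hat\psi$ is the only fixed point of $T$ in $K$.*

(3) (Continuity). *$\hat\psi$ is continuous in $g$, in the uniform norm, and in $P$ on a fixed support.*

**Theorem 4.3.** (Convergence) *Suppose that $p$ is positive and continuous, $g$ is Lipschitz, and the deterministic step sizes satisfy*
$$0<\beta_t\le(\min p/\max p)^\theta,\qquad \textstyle\sum_t\beta_t=\infty,\qquad\sum_t\beta_t^2<\infty.$$
*Then update (1), started at $\psi_0=0$, converges almost surely to $\hat\psi$.*

The proofs are in Appendices B.1 and B.2. It follows that the learned mask $\{a:\psi_t(s,a)\le v_{\psi_t}(s)+\kappa\}$ eventually equals $\hat{\mathcal C}(s)$ for every small enough tolerance $\kappa>0$.

This mask is correct in deterministic MDPs and at states with $\zeta(s)=0$. Errors arise when some risk is unavoidable. Appendix A gives a simple example.

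### 4.2. A Surrogate Transition Kernel

Let $\ell=\max_{x>0}x/\cosh x=0.6627\ldots$, which is the Laplace limit.

**Lemma 4.4.** *Under the standard rule, for every $\epsilon\ge0$, there is a kernel $\hat P$ with the same support as $P$ such that $\hat\psi$ is the optimal SA-REF of $\hat P$ and*
$$\mathrm{KL}\big(P(\cdot|s,a)\,\|\,\hat P(\cdot|s,a)\big)\le\ell^2\eta^2/2.$$
*For $\eta\le1/4$, the ratio $W=\hat P(s'|s,a)/P(s'|s,a)$ also satisfies*
$$\mathbb E_P(W-1)^2\le\ell^2\eta^2+C\eta^3,\qquad \mathbb E_P|W-1|^3\le C\eta^3,$$
*with $C$ an absolute constant.*

The obvious choice $\hat P\propto P\cdot w(\delta)$ fails: at $\epsilon=0$ it deletes successors with zero TD error. The proof, in Appendix B.3, splits the successors into balanced pairs and reweights within each pair.

## 5. Safety of the Learned Masks

Below, $\zeta$, $\hat\zeta$ and $\zeta^\pi$ are evaluated at a common initial state.

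### 5.1. Unbounded Horizons

Define
$$L_\lambda(x)=\frac{e^{\lambda x}-1}{e^\lambda-1},\qquad U_\lambda(x)=1-L_\lambda(1-x)=\frac{1-e^{-\lambda x}}{1-e^{-\lambda}},$$
with both equal to $x$ when $\lambda=0$.

**Theorem 5.1.** (Horizon-free envelope) *Let $w$ be positive, continuous, even, and nondecreasing on $[0,1]$. Set*
$$\lambda_+=\sup_{0<u\le1}\frac2u\log\frac{w(u)}{w(0)},\qquad\lambda_-=\limsup_{u\downarrow0}\frac2u\log\frac{w(u)}{w(0)}.$$

(1) *If $\lambda_+<\infty$, every masked policy in every MDP satisfies*
$$L_{\lambda_+}(\hat\zeta)\le\zeta\le\zeta^\pi\le U_{\lambda_+}(\hat\zeta).$$

(2) *Let $\lambda\in(0,\lambda_-]$ be finite, $x\in(0,1)$ and $\xi>0$. There is an MDP in which $|\hat\zeta-x|<\xi$, $\zeta<L_\lambda(x)+\xi$, and every masked policy has $\zeta^\pi>U_\lambda(x)-\xi$.*

**Corollary 5.2.** *For the standard rule with $\epsilon>0$, the suprema over MDPs with $0<\zeta<1$ and over masked policies are*
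$$\sup\frac{\zeta^\pi/(1-\zeta^\pi)}{\zeta/(1-\zeta)}=\sup\frac{\zeta^\pi}{\zeta}=e^{2\eta/\epsilon},\qquad\sup(\zeta^\pi-\zeta)=\tanh\frac{\eta}{2\epsilon}.$$
*For general $w$ as in Theorem 5.1, $\sup(\zeta^\pi-\zeta)<1$ if and only if $w(u)-w(0)=O(u)$ as $u\downarrow0$.*

Both statements are proved in Appendix B.4. Part (2) shows that the critic is not conservative: it can underestimate risk as severely as it overestimates it.

At $\eta=0.36$, a guarantee of $\zeta^\pi\le2\zeta$ requires $\epsilon\ge0.72/\log2\approx1.04$. With $\alpha=0.6$, no transition is then sampled even $1.5$ times as often as another. The variant $p(\delta)=|\delta|^\alpha+\epsilon$, which is the form written by Fujimoto et al. (2020), fails the last condition of the corollary whenever $0<\alpha<1$ and $\theta<1$.

### 5.2. Finite Horizons

For the standard rule, let $\Delta(H,\eta,\epsilon)$ be the supremum of $\zeta^\pi-\zeta$ over MDPs of horizon $H$ and masked policies.

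**Theorem 5.3.** (Excess crash probability) *There is an absolute constant $c>0$ such that, for all $H\ge2$, $\eta\in(0,1]$ and $\epsilon\ge0$,*
$$c\min\Big\{1,\ \eta\sqrt H,\ \frac\eta\epsilon\Big\}\ \le\ \Delta(H,\eta,\epsilon)\ \le\ \min\Big\{\ell\eta\sqrt H,\ \tanh\frac\eta{2\epsilon}\Big\}.$$

For fixed $\alpha$ and $\epsilon\le H^{-1/2}$, the worst-case excess therefore vanishes exactly when $1-\theta=o(H^{-1/2})$. The next theorem describes this threshold. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.4.** (Gaussian limit) *Let $H\to\infty$ and $\eta\sqrt H\to m\in(0,\infty)$. Take any sequence of horizon-$H$ MDPs, masked policies and constants $\epsilon\ge0$ with $\hat\zeta\to\Phi(z)$, where $z\in[-\infty,\infty]$. Then*
$$\liminf\zeta\ge\Phi(z-\ell m),\qquad\limsup\zeta^\pi\le\Phi(z+\ell m).$$
*For each real $z$, a single sequence with $\epsilon=0$ attains both bounds. Consequently,*
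$$\lim\Delta(H,\eta,0)=\lim\,\sup_{\epsilon\ge0}\Delta(H,\eta,\epsilon)=2\Phi(\ell m)-1.$$

The proofs are in Appendices B.5 and B.6.

### 5.3. Rare Crashes

When crashes are rare, the ratio $\zeta^\pi/\zeta$ is more informative than the difference. It can grow exponentially with the horizon.

**Theorem 5.5.** (Approximation ratio) *Under the standard rule, for every $\epsilon\ge0$ and $H\ge1$, masked policies in MDPs of horizon $H$ satisfy*
$$\zeta^\pi\le2^\eta\,4^{\eta(H-1)}\,\zeta.$$
*Taking the supremum over these MDPs, policies and constants $\epsilon$,*
$$\lim_{\xi\downarrow0}\ \sup_{0<\zeta\le\xi}\ \frac{\zeta^\pi}{\zeta}=4^{\eta(H-1)}.$$

The proof is in Appendix B.7. At $\eta=0.36$, the last ratio is about $89$ for $H=10$ and about $13{,}000$ for $H=20$.

The examples for Theorems 5.4 and 5.5 also survive two further features of SPOM_PER. First, with zero rewards, safety polarization by a strictly increasing function selects a masked policy. Second, the implementation discounts the SA-REF target. In these examples $\epsilon=0$, so $M$ is positively homogeneous, and crashes occur only at step $H$. Discounting therefore multiplies both initial action values by the same factor.

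## 6. Priorities That Preserve the Masks

**Theorem 6.1.** *The following are equivalent.*

(1) *$\hat{\mathcal C}=\mathcal C_\zeta$ in every MDP.*

(2) *$\hat{\mathcal C}(s)\subseteq\mathcal C_\zeta(s)$ at every state of every MDP of horizon two.*

(3) *For some $c>0$ and $\mu\in\mathbb R$, $g(\delta)=c(e^{\mu\delta}-1)/\mu$, read as $c\delta$ when $\mu=0$.*

*In that case $\psi^*=L_\mu(\hat\psi)$.*

The proof is in Appendix B.8. The function in (3) is odd only for $\mu=0$. Thus, when $\theta<1$, every nonconstant rule in our class that depends only on $|\delta|$ corrupts some mask.

In contrast, consider the signed rule
$$p(\delta)=\frac{e^{\mu\delta}-1}{\mu\delta},\qquad\theta=0,\quad\mu>0.$$
It samples a wholly unexpected crash $(e^\mu-1)/\mu$ times as often as a correctly predicted transition, and it uses no importance weights. By Theorems 4.3 and 6.1, it learns the optimal masks, and $L_\mu(\psi_t)\to\psi^*$ almost surely.

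## 7. Conclusions

We determined the worst-case safety cost of partially corrected prioritized replay. The additive cost grows as $\eta\sqrt H$ until it reaches order $\min\{1,\eta/\epsilon\}$. For small $\epsilon$, the relative cost can grow by $4^\eta$ per step. A signed exponential priority removes both.

Our results concern the limit of tabular replay on a fixed buffer. They do not address learning speed, growing buffers or function approximation, and we report no experiments. They are compatible with the gains that Fan et al. (2025) observe after finite training.

## Impact Statement

These results show that a prioritized safety critic can misstate risk even with exact data and complete convergence. Its output should not be used as a crash probability without accounting for the replay rule.

## A. Why Overweighting Crashes Can Increase Risk

Take $\eta=0.36$ and any $\epsilon\le10^{-4}$. The initial state has two actions, and there are no later choices.

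- Action $a_0$ starts 100 steps, each with crash probability $q=10^{-5}$. Its total risk is below $10^{-3}$.
- Action $a_1$ tosses six fair coins in sequence and crashes if all are heads. Its risk is $1/64$.

Since $g$ is odd, $M$ averages two equally likely values exactly. The prioritized value of $a_1$ is therefore $1/64$.

Let $x_k$ be the prioritized value along $a_0$ with $k$ steps left. Then $x_0=0$, the sequence increases, and
$$(1-q)\,g(x_{k+1}-x_k)=q\,g(1-x_{k+1}).$$
Suppose $x_{100}\le1/64$. Every increment then satisfies
$$g(x_{k+1}-x_k)\ge10^{-5}(63/64)^{1.36}>9.7\cdot10^{-6}.$$
But $g(1.8\cdot10^{-4})<9.5\cdot10^{-6}$, so $x_{100}>0.018>1/64$, a contradiction. The mask thus keeps only $a_1$, which is more than 15 times as dangerous as $a_0$.

## B. Theoretical Proofs

A *gamble at level $x$* is a transition that crashes with probability
$$\phi(x)=\frac{-g(-x)}{g(1-x)-g(-x)}$$
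and otherwise enters a safe absorbing state. Its prioritized value is $x$. The function $\phi$ is an increasing homeomorphism of $[0,1]$.

Every lower-bound example has a single choice, between two actions at the initial state, and the critic's preference is strict. Apply Lemma 4.2(3) to $g$ and to the identity function. It shows that the examples persist under small rational perturbations of $P$, so finite buffers realize them. Examples with $\epsilon=0$ likewise persist for small $\epsilon>0$.

### B.1. Proof of Lemma 4.2

We have $M(Y)=0$ if and only if $Y=0$ almost surely. By induction, the zeros of $T^n0$ depend only on the support of $P$, and not on $g$. The iterates increase, and $g(\delta)=\delta$ gives $\psi^*$. This proves (1).

Define $F(\psi)(s,a)=g(1-\psi(s,a))$ for $s\in\mathcal S_u$, and
$$F(\psi)(s,a)=\mathbb E\,g(v_\psi(s')-\psi(s,a))$$
otherwise. The zeros of $F$ are the fixed points of $T$.

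**Claim.** *Let $\psi\in K$ and $j\in\{1,-1\}$, and suppose $m=\max_{s,a}j(\psi-\hat\psi)(s,a)>0$. Then $F(\psi)$ is nonzero at some maximizing pair.*

*Proof of Claim.* Suppose $F(\psi)$ vanishes on the set $E$ of maximizing pairs. Then $E$ contains no unsafe pair, since both functions would equal one there.

Fix $(s,a)\in E$. Every successor satisfies $j(v_\psi-\hat\zeta)(s')\le m$, so
$$j\,[v_\psi(s')-\psi(s,a)]\le j\,[\hat\zeta(s')-\hat\psi(s,a)].$$
Applying $g$ to either bracket gives a variable of mean zero. Strict monotonicity forces equality at every successor, that is, $j(v_\psi-\hat\zeta)(s')=m$.

If $j=1$, choose $a'$ minimizing $\hat\psi(s',\cdot)$. If $j=-1$, choose $a'$ minimizing $\psi(s',\cdot)$. In either case $(s',a')\in E$. Thus a policy can stay in $E$ forever without crashing, so $\psi^*=0$ on $E$. Then $\psi=\hat\psi=0$ on $E$, contradicting $m>0$.

The claim gives (2). For (3), take a convergent sequence of pairs $(g,P)$ with fixed support. Every limit point of the corresponding prioritized SA-REFs lies in the compact set $K$ and is a zero of the limiting $F$. Now apply (2). □

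### B.2. Proof of Theorem 4.3

Each update is a convex combination of the old value and a target in $[0,1]$. If $\psi^*(s,a)=0$, every successor has an action with $\psi^*=0$, so the target is zero whenever $\psi_t\in K$. Hence $\psi_t\in K$ for all $t$.

We next show that stored errors become accurate. Let $e_{t,i}=|d_{t,i}-\delta_i(\psi_t)|$. Then
$$e_{t+1,i}\le e_{t,i}\,\mathbb I[i\text{ is not drawn}]+C\beta_t.$$
Since $P_t(i)\ge p_0:=\min p/(N\max p)$,
$$\|e_{t+1,i}\|_{L^2}\le\sqrt{1-p_0}\,\|e_{t,i}\|_{L^2}+C\beta_t.$$
Young's convolution inequality gives $\sum_t\mathbb Ee_{t,i}^2<\infty$. Thus $e_{t,i}\to0$ almost surely.

Let $n(s,a)\ge1$ count the buffer entries at $(s,a)$, and put $c_t=N^{-\theta}(\sum_kp(d_{t,k}))^{\theta-1}$. The numbers $c_t$ lie between two positive constants. By uniform continuity of $w$, the conditional mean increment at $(s,a)$ is
$$\beta_tc_t\sum_{i:(s_i,a_i)=(s,a)}w(d_{t,i})\,\delta_i(\psi_t)=\beta_tc_t\big[n(s,a)F(\psi_t)(s,a)+o(1)\big].$$
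The remaining martingale increments are $O(\beta_t)$, so their sum converges almost surely.

We use the following pathwise result (Benaïm, 1999, Proposition 4.1 and Theorem 5.7). Let $x_{t+1}=x_t+b_t(f(x_t)+o(1))+\xi_t$ be bounded, where $f$ is Lipschitz, $0<b_t\to0$, $\sum b_t=\infty$, and $\sum\xi_t$ converges. Then the limit set of $(x_t)$ is compact and is invariant, in both time directions, under $\dot x=f(x)$.

Apply it with $b_t=\beta_tc_t$ and a Lipschitz extension of $f(\psi)(s,a)=n(s,a)F(\psi)(s,a)$. Let $\Omega\subseteq K$ be the limit set. Suppose that, for some sign $j$, the maximum of $j(\psi-\hat\psi)(s,a)$ over $\psi\in\Omega$ and all pairs is positive. The complete orbit through a maximizing $\psi$ stays in $\Omega$. Every maximizing coordinate therefore has time derivative zero, which contradicts the claim in Appendix B.1. Hence $\Omega=\{\hat\psi\}$. □

### B.3. Proof of Lemma 4.4

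Fix $(s,a)$, and put $Y=\hat\zeta(s')$ and $x=\hat\psi(s,a)$, so that $\mathbb E\,g(Y-x)=0$. The law of $s'$ is a finite mixture of laws on at most two successors, each satisfying this same equation. To obtain the mixture, set aside the successors with $Y=x$. Then repeatedly remove balancing masses from one successor with $Y>x$ and one with $Y<x$, exhausting at least one of them each time.

Leave the one-point components unchanged. In a two-point component, let $b_1\ge b_0>0$ be the two distances from $x$, and put
$$t=\log\frac{b_1}{b_0},\qquad u=\log\frac{g(b_1)}{g(b_0)}=t+\eta\log\frac{b_1+\epsilon}{b_0+\epsilon}\in[t,(1+\eta)t].$$
Write $\sigma(t)=1/(1+e^{-t})$. The farther outcome has probability $q=\sigma(-u)$. Replace this by $\hat q=\sigma(-t)$, which makes the ordinary mean of $Y$ equal to $x$.

Let $\hat P(\cdot|s,a)$ be the mixture of the modified components, with the original mixture weights. Then $\hat\psi\in K$ solves the ordinary Bellman equation for $\hat P$. By Lemma 4.2 with $g(\delta)=\delta$, it is the optimal SA-REF of $\hat P$.

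The three quantities in the lemma are $f$-divergences and hence jointly convex. It suffices to bound them on one component. On $[0,\infty)$, the function $\sigma'(t)=1/(4\cosh^2(t/2))$ decreases and satisfies
$$t^2\sigma'(t)\le\ell^2,\qquad\sigma'(t)\le e^{-t},\qquad|(\log\sigma')'|\le1.$$
Taylor's theorem for $\log(1+e^t)$ gives
$$\mathrm{KL}(q\|\hat q)\le\tfrac12(u-t)^2\sigma'(t)\le\ell^2\eta^2/2.$$
Also $|\hat q-q|\le\eta t\sigma'(t)$ and $q(1-q)=\sigma'(u)\ge e^{-\eta t}\sigma'(t)$. Therefore
$$\mathbb E(W-1)^2=\frac{(\hat q-q)^2}{q(1-q)}\le\eta^2t^2\sigma'(t)e^{\eta t},\qquad\mathbb E|W-1|^3\le\frac{|\hat q-q|^3}{q^2(1-q)^2}\le\eta^3t^3\sigma'(t)e^{2\eta t}.$$
For $\eta\le1/4$, the stated bounds follow from $e^{\eta t}\le1+\eta te^{t/4}$ and $\sigma'(t)\le e^{-t}$. □

### B.4. Proofs of Theorem 5.1 and Corollary 5.2

Rescale so that $w(0)=1$.

**Upper bound.** Put $\lambda=\lambda_+$. If $\lambda=0$, then $g$ is linear and the argument below applies with $U_0(x)=x$. Otherwise, for $d\in[-1,1]$,
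$$(1-e^{-\lambda d})/\lambda\le g(d).$$
For $d\ge0$, this holds because the left side is at most $d$. For $d=-u<0$, it follows from
$$(e^{\lambda u}-1)/\lambda\ge ue^{\lambda u/2}\ge u\,w(u).$$
Thus $U_\lambda(y)-U_\lambda(x)\le U_\lambda'(x)\,g(y-x)$. Take expectations with $x=M(Y)$, and use $M(1-Y)=1-M(Y)$, to get
$$\mathbb E\,U_\lambda(Y)\le U_\lambda(M(Y)),\qquad L_\lambda(M(Y))\le\mathbb E\,L_\lambda(Y).$$
Under a masked policy, the first inequality makes $U_\lambda(\hat\zeta(s_t))$ a nonnegative supermartingale. It equals one after a crash, so $\zeta^\pi\le U_\lambda(\hat\zeta)$. The second gives $L_\lambda(T^n0)\le\psi^*$ by induction, so $L_\lambda(\hat\zeta)\le\zeta$.

**Sharpness.** Fix $0<\mu<\lambda$. We have $\log\frac{e^{\mu u}-1}{\mu u}=\mu u/2+O(u^2)$ and $\mu<\lambda_-$. Hence there are arbitrarily small $u>0$ with
$$e^{\mu u}-1<\mu\,g(u).\tag{3}$$
Fix one and put $u_n=\lfloor nu\rfloor/n$. Consider a chain $X_t$ on $\{0,1/n,\ldots,1\}$, in which $0$ is safe and absorbing and $1$ is unsafe. From an interior point $y$, it moves up by $1/n$ or down by $d=\min\{y,u_n\}$, with probabilities in the ratio $g(d):g(1/n)$. The function $y\mapsto y$ is a fixed point in $K$, so it is the prioritized value.

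At interior points $y\ge u_n$, the expected change of $e^{-\mu X_t}$ has the sign of
$$g(1/n)(e^{\mu u_n}-1)-g(u_n)(1-e^{-\mu/n}).$$
After multiplication by $n$, this tends to $e^{\mu u}-1-\mu g(u)$, which is negative by (3). For large $n$, stop the chain on reaching $[0,u_n)\cup\{1\}$. Optional stopping shows that the probability $\Pi(y)$ of reaching $1$ from $y\ge u$ satisfies
$$\Pi(y)\ge\frac{e^{-\mu u}-e^{-\mu y}}{e^{-\mu u}-e^{-\mu}}.$$
The right side tends to $U_\lambda(y)$, uniformly in $y$, as $u\to0$ and $\mu\to\lambda$.

Take a second copy of the chain in which $0$ is unsafe and $1$ is safe. Started at $1-y'$, it has prioritized value $y'$ and crash probability $1-\Pi(1-y')$. Let the two initial actions enter the first copy at $y=\lfloor nx\rfloor/n$ and the second at $1-y'$, where $y'=y+1/n$. The mask selects the first action. Since $1-U_\lambda(1-x)=L_\lambda(x)$, this proves (2).

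**The corollary.** For the standard rule, $(2\eta/u)\log(1+u/\epsilon)$ is decreasing in $u$, so $\lambda_+=\lambda_-=2\eta/\epsilon$. Direct calculation gives
$$\frac{U_\lambda}{1-U_\lambda}=e^\lambda\frac{L_\lambda}{1-L_\lambda},\qquad\frac{U_\lambda(x)}{L_\lambda(x)}=e^{\lambda(1-x)}.$$
The function $U_\lambda-L_\lambda$ is concave and symmetric about $1/2$, where it equals $\tanh(\lambda/4)$. These facts give the three suprema. Finally, the conditions $\lambda_+<\infty$, $\lambda_-<\infty$ and $w(u)-w(0)=O(u)$ are equivalent. If they fail, apply (2) with $x=1/2$ and $\lambda\to\infty$. □

### B.5. Proof of Theorem 5.3

**Upper bound.** Fix any policy. By Lemma 4.4, the chain rule for KL divergence, and Pinsker's inequality, its trajectory laws under $P$ and $\hat P$ are within total variation $\ell\eta\sqrt H/2$. Under $\hat P$, every policy crashes with probability at least $\hat\zeta$. Masked policies attain $\hat\zeta$, by backward induction. Hence
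$$\hat\zeta-\tfrac12\ell\eta\sqrt H\le\zeta\le\zeta^\pi\le\hat\zeta+\tfrac12\ell\eta\sqrt H.\tag{4}$$
Corollary 5.2 supplies the other upper bound. Taking $H=1$ in (4) also gives $|\phi(x)-x|\le\eta/2$.

**A two-step example.** The first action crashes if two successive fair coins are heads. Its true and prioritized values are both $1/4$. The second is a gamble at a level just above $1/4$. Put $b=w(3/4)/w(1/4)\le3$. Then $b-1\ge\log b\ge\eta/(2(1+\epsilon))$, so
$$\Delta\ge\frac14-\phi\Big(\frac14\Big)=\frac{3(b-1)}{4(1+3b)}\ge\frac{3\eta}{160}\min\{1,1/\epsilon\}.\tag{5}$$
Let $k=\min\{\sqrt{H-1},1/\epsilon\}$. If $k<8$, then $\min\{1,1/\epsilon\}\ge k/8$, and (5) proves the lower bound.

**A random walk.** Suppose $k\ge8$, and put $n=\lfloor k\rfloor$. Now let
$$b=\frac{w(2/n)}{w(1/n)}\in[(3/2)^\eta,\,2],$$
where we used $n\epsilon\le1$. Start at $X_0=1/2$. Move by $+1/n$ with probability $2b/(1+2b)$, and by $-2/n$ otherwise. Let $\tau$ be the first time that $|X_t-1/2|\ge1/4$, capped at $n^2$. At time $\tau$, play a gamble at level $X_\tau\in[0,1]$.

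With time included in the state, this chain has horizon $n^2+1\le H$. Each step satisfies $\mathbb E\,g(X_{t+1}-X_t)=0$, so the initial prioritized value is $1/2$. The true drift per step is
$$\nu=\frac{2(b-1)}{(1+2b)n}\ge\frac{\eta}{7n}.$$
Let $B=\mathbb EX_\tau-1/2=\nu\,\mathbb E\tau$. Markov's inequality for $\tau$, and an expansion of the square one step at a time, give
$$\frac1{16}\Big(1-\frac{\mathbb E\tau}{n^2}\Big)\le\mathbb E(X_\tau-\tfrac12)^2\le\frac B2+\frac{4\,\mathbb E\tau}{n^2}.$$
Using $\mathbb E\tau\le7nB/\eta$, we obtain $1\le B(8+455/(\eta n))$. Hence $B\ge\min\{1,\eta n\}/463$.

The true crash probability is $\mathbb E\phi(X_\tau)\ge1/2+B-\eta/2$. Offer a gamble at a level just above $1/2$ as the second action. This gives $\Delta\ge B-\eta/2$. By (5), $\eta/2\le27\Delta$, so $\Delta\ge B/28$. Since $n\ge\frac12\min\{\sqrt H,1/\epsilon\}$, the proof is complete. □

### B.6. Proof of Theorem 5.4

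Put $\mu=\ell m$, and let $\mathcal N$ be a standard normal variable.

**Upper bound.** Fix a policy for each $H$. Let $Z_H$ be the likelihood ratio of its trajectory law under $\hat P$ to that under $P$. It is a product of $H$ factors $W$ from Lemma 4.4, each with conditional mean one. For fixed $c>0$, define
$$V(x,v)=\mathbb E\big(c-xe^{\sqrt v\,\mathcal N-v/2}\big)^+,\qquad x>0.$$
This function is convex in $x$, dominates $(c-x)^+$, and satisfies $V_v=\frac12x^2V_{xx}\ge0$.

Fix $v_0>0$. As a function of $\log x$, $V$ is a Gaussian smoothing of a bounded function. Thus $x^j\partial_x^jV$ for $j\le3$, and $V_{vv}$, are uniformly bounded on $v\ge v_0$. For every $\xi>-1$ it follows that
$$V(x(1+\xi),v)\le V+xV_x\,\xi+\tfrac12x^2V_{xx}\,\xi^2+C'|\xi|^3,$$
where $C'$ depends only on $c$ and $v_0$. For $|\xi|\le1/2$ this is Taylor's theorem. For $|\xi|>1/2$, every term is $O(|\xi|^3)$.

Let $h=\ell^2\eta^2+C\eta^3$. Lemma 4.4 now gives
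$$\mathbb E\,V(xW,v)\le V(x,v)+hV_v(x,v)+O(\eta^3)\le V(x,v+h)+O(\eta^3).$$
Iterating from the last step backward,
$$\mathbb E(c-Z_H)^+\le V(1,v_0+Hh)+O(H\eta^3).$$
Let $H\to\infty$ and then $v_0\to0$. With $c=e^{\mu y-\mu^2/2}$, every sequence of events $E_H$ satisfies
$$\limsup\big[cP(E_H)-\hat P(E_H)\big]\le V(1,\mu^2)=c\,\Phi(y)-\Phi(y-\mu).$$
Hence, for every real $y$,
$$\limsup\hat P(E_H)\le\Phi(y-\mu)\quad\Longrightarrow\quad\limsup P(E_H)\le\Phi(y).$$
Apply this to crashing under the masked policy, whose $\hat P$-probability is $\hat\zeta$. Then apply it to surviving under a safest policy, whose $\hat P$-probability is at most $1-\hat\zeta$. These give the two bounds. Infinite $z$ is handled by taking limits in $y$.

**Sharpness.** Take $\epsilon=0$ and choose $t>0$ with $t^2\sigma'(t)=\ell^2$. Put $\hat q=\sigma(-t)$ and $q=\sigma(-(1+\eta)t)$. If $Y$ equals $y_1$ with probability $q$ and $y_0$ otherwise, then
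$$M(Y)=\hat qy_1+(1-\hat q)y_0.$$
Let both initial actions start $H$ independent tosses of a $q$-coin. The state records the action, the time and the number of heads. By backward induction, prioritized values equal crash probabilities for a $\hat q$-coin.

Let $R=(\#\text{heads}-H\hat q)/\sqrt{H\hat q(1-\hat q)}$. For the $\hat q$-coin, $R$ converges in law to $\mathcal N$. For the $q$-coin it converges to $\mathcal N-\mu$, because
$$\sqrt H\,(q-\hat q)/\sqrt{\sigma'(t)}\to-mt\sqrt{\sigma'(t)}=-\mu.$$
Fix $z'>z$. Let the first action crash when $R\le z$, and the second when $R\ge-z'$. Their prioritized values tend to $\Phi(z)<\Phi(z')$, so the mask eventually selects the first. Their true risks tend to $\Phi(z+\mu)$ and $\Phi(z'-\mu)$. Letting $z'\downarrow z$ sufficiently slowly attains both bounds.

Finally, $\Phi(z+\mu)-\Phi(z-\mu)$ is largest at $z=0$. Passing to subsequences along which $\hat\zeta$ converges gives the limit of $\Delta$. □

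### B.7. Proof of Theorem 5.5

Put $r=1+\eta$, $D=2^\eta$ and $G=g/g(1)$. On the nonnegative axis, $G$ is convex and satisfies $G(cu)\le c^rG(u)$ for $c\ge1$. Hence, for $u,v\ge0$,
$$G(u)+G(v)\le G(u+v)\le D\,[G(u)+G(v)].$$
Considering $y\ge x$ and $y<x$ separately, and using that $G$ is odd, we get
$$D^{-1}G(x)+G(y-x)\le G(y)\le D\,[G(x)+G(y-x)],\qquad x,y\in[0,1].\tag{6}$$
Taking expectations with $x=M(Y)$ yields
$$D^{-1}G(M(Y))\le\mathbb E\,G(Y)\le D\,G(M(Y)).\tag{7}$$

**Uniform bound.** Let $\mathcal S_h$ be the set of states from which absorption always takes at most $h$ steps. Let $\bar\zeta$ be the largest crash probability of a masked policy, so that $\bar\zeta(s)=\max_{a\in\hat{\mathcal C}(s)}\mathbb E\,\bar\zeta(s')$.

On $\mathcal S_0$ we have $\bar\zeta=G(\hat\zeta)\in\{0,1\}$. On $\mathcal S_1$ we have $\zeta=\phi(\hat\zeta)\ge G(\hat\zeta)$, because $g(x)+g(1-x)\le g(1)$. Now induct with (7), using a masked action for the upper bound and a safest action for the lower bound. On $\mathcal S_h$ this gives
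$$\bar\zeta\le D^hG(\hat\zeta)\quad(h\ge0),\qquad\zeta\ge D^{1-h}G(\hat\zeta)\quad(h\ge1).\tag{8}$$
Thus $\bar\zeta\le D^{2H-1}\zeta$, which is the first assertion.

**Claim.** *For every $\xi\in(0,1)$, if $s\in\mathcal S_h$ and $\hat\zeta(s)\le\xi$, then*
$$\bar\zeta(s)\le D^{h-1}\big(1-\xi^{2^{-h}}\big)^{-r}G(\hat\zeta(s)).$$

*Proof of Claim.* For $h=0$ both sides vanish. Take $s\in\mathcal S_{h+1}$ and a masked action. Write $x=\hat\zeta(s)\le\xi$, $y=\hat\zeta(s')$ and $A=D^h(1-\xi^{2^{-h-1}})^{-r}$.

If $y\le\sqrt\xi$, the induction hypothesis at $\sqrt\xi$ and (6) give $\bar\zeta(s')\le A[G(x)+G(y-x)]$.

If $y>\sqrt\xi$, then $y-x\ge(1-\sqrt\xi)y$. By (8),
$$\bar\zeta(s')\le D^h(1-\sqrt\xi)^{-r}G(y-x)\le A[G(x)+G(y-x)].$$
Taking expectations proves the claim.

By (8), $\hat\zeta^{\,r}\le G(\hat\zeta)\le D^{H-1}\zeta$. Hence $\zeta\to0$ forces $\hat\zeta\to0$, uniformly in $\epsilon$. The claim and (8) then give $\bar\zeta/\zeta\le(1+o(1))D^{2H-2}$.

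**Sharpness.** Take $\epsilon=0$, so that $\phi(x)\sim x^r$ as $x\downarrow0$. The first action tosses $H-1$ fair coins. Any tail ends the episode safely, and all heads lead to a gamble at level $2^{H-1}x$. Its prioritized value is $x$, and its risk is
$$2^{1-H}\phi(2^{H-1}x)\sim D^{H-1}x^r.$$

For the second action, define chains $\Gamma_h(x)$ of horizon $h$ and prioritized value $x$. Let $\Gamma_1(x)$ be a gamble at level $x$. The chain $\Gamma_{h+1}(x)$ moves to $\Gamma_h(\sqrt x)$ with probability $q$ and to $\Gamma_h(x/2)$ otherwise, where
$$q\,(\sqrt x-x)^r=(1-q)(x/2)^r.$$
As $x\downarrow0$, we have $q\to0$ and $q\,x^{r/2}\sim(x/2)^r$. If the risk of $\Gamma_h(x)$ is asymptotic to $c_hx^r$, then that of $\Gamma_{h+1}(x)$ is asymptotic to
$$2c_h(x/2)^r=(c_h/D)\,x^r.$$
Thus $c_H=D^{1-H}$. Let the second action run $\Gamma_H(x+x^2)$. The mask selects the first action, both risks tend to zero, and their ratio tends to $D^{2H-2}=4^{\eta(H-1)}$. □

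### B.8. Proof of Theorem 6.1

Under (3), the equation $\mathbb E\,g(Y-x)=0$ is equivalent to $L_\mu(x)=\mathbb E\,L_\mu(Y)$. The function $L_\mu$ is strictly increasing and fixes $0$ and $1$. It therefore maps each iterate $T^n0$ to the corresponding ordinary Bellman iterate. This gives $\psi^*=L_\mu(\hat\psi)$ and (1). Clearly (1) implies (2).

Assume (2). For a finitely supported $Y$, let the first action draw $Y$ and then play a gamble at level $Y$. Its prioritized value is $M(Y)$ and its risk is $\mathbb E\phi(Y)$. Suppose $\mathbb E\phi(Y)\ne\phi(M(Y))$. Let the second action be a gamble whose risk lies strictly between these two numbers. The critic then strictly prefers the riskier action, contradicting (2). Hence
$$\mathbb E\,\phi(Y)=\phi(M(Y)).$$

Fix $x\in(0,1)$. Apply this identity to the variable supported on $y_0<x<y_1$ with $M(Y)=x$. It shows that $(\phi(y)-\phi(x))/g(y-x)$ has the same value at $y_0$ and $y_1$. Since these points are arbitrary,
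$$\phi(x+d)-\phi(x)=k(x)\,g(d)\qquad\text{whenever }x+d\in[0,1],\tag{9}$$
where $k(x)=(1-\phi(x))/g(1-x)$ is positive and continuous.

The monotone function $\phi$ is differentiable at some interior point, so (9) shows that $g'(0)$ exists. By (9) again, $\phi'(x)=k(x)g'(0)$ throughout $(0,1)$. Since $\phi$ is not constant, $g'(0)>0$. Differentiating (9) in $d$ gives
$$\frac{\phi'(x+d)}{\phi'(x)}=\frac{g'(d)}{g'(0)},\qquad x,\,x+d\in(0,1).$$
The increments of the continuous function $\log\phi'$ thus do not depend on the base point. It is therefore affine, with some slope $\mu$. Hence $g'(d)=g'(0)e^{\mu d}$ for $|d|<1$, and integration gives (3). □
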